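# Ensembles of exact diffusion models can lose modes despite a lower score matching loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennehy, Muthukumar, Willett and Chandramoorthy bound the error in the mixture weights generated by a diffusion model by a multiple of the square root of its diffusion score matching (DSM) loss. We determine how far such a guarantee can be improved for score averaging, an operation that never raises the mean loss.

Suppose that several models each generate a mode with its correct weight $\gamma^*$, and that their likelihood-weighted losses average to $\ell$. We prove that the reverse SDE driven by their averaged score generates this mode with probability at least $\gamma^*e^{-\ell/\gamma^*}$. The weight error is therefore at most $\ell$, rather than of order $\sqrt\ell$.

Our main result is that this bound is optimal for every $\gamma^*$ and $\ell$, including its constants. For two well-separated Gaussians, we construct two models that both sample the target exactly. Their average has a lower loss and, as the separation grows, generates the correct components with the worst weights that the bound allows. An exponential loss of the minority mode also occurs when each member minimizes the DSM loss over a restricted class. Finally, among rules that pool the members' outputs pointwise, only copying one fixed member always preserves the weights.

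## 1 Introduction

The score of a well-separated mixture hardly depends on its weights [1, 2]. Dennehy et al. [3] explain why diffusion models can recover the weights anyway: the DSM loss includes noise levels at which the components overlap. For a family of mixtures $p^{(\gamma)}$, they introduce the diffusion score sensitivity index

$$L(\gamma^*)=\inf_{\gamma\ne\gamma^*}\frac{\ell_{\rm DSM}(p^{(\gamma)},p^{(\gamma^*)})}{(\gamma-\gamma^*)^2}.$$

A model in this family with loss $\ell$ has weight error at most $\sqrt{\ell/L(\gamma^*)}$. This suggests that lowering the loss of a good model should be safe for its weights.

Averaging the scores of several models is a natural test. By convexity, the average has at most the mean loss of its members at every noise level [4]. Within the family $p^{(\gamma)}$, models with the correct weight all have the same score, so averaging them does nothing. Outside the family, different scores can generate the same distribution, and the outcome is no longer clear.

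**We find the exact range of weights that can result from averaging models whose weights are correct.** If the members have mean loss at most $\ell$, the ensemble's weight $\hat\gamma$ satisfies

$$\gamma^*e^{-\ell/\gamma^*}\;\le\;\hat\gamma\;\le\;1-(1-\gamma^*)e^{-\ell/(1-\gamma^*)}. \tag{1}$$

Every point of this interval is approached by pairs of exact samplers. For example, two exact samplers with a loss of 2 nats each can average to a model that generates a mode of weight $40\%$ less than $0.3\%$ of the time.

Our contributions are the following.

- For general targets, we prove (1). We also show that the ensemble's output is within total variation $1-e^{-\ell}$ of the output of a randomly chosen member (Theorem 3.1).
- For Gaussian mixtures in any dimension $d\ge2$, we prove that these bounds are optimal, even for two exact members (Theorem 4.1). Every other pointwise pooling rule can also distort the weights, unless it copies one member (Theorem 4.2).
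- For $K$ models trained to optimality on disjoint blocks of features, each model samples the target almost exactly, but their average generates the minority mode with probability $e^{-\Theta(K)}$ (Theorem 5.1).

## 2 Preliminaries: diffusion models and their ensembles

**Noising process.** We use the variance-preserving process $dx_t=-\frac12\beta_tx_t\,dt+\sqrt{\beta_t}\,dw_t$, started from a target $p$ on $\mathbb R^d$. Its marginals are $p_t$, and $\alpha_t=\exp(-\int_0^t\beta_s\,ds)$. We assume that $\alpha_t$ decreases strictly to $\alpha_1=0$, as it does for the squared-cosine schedule. There is then no initialization error.

**Denoising process.** Given a score model $s$, substitute $\tau=\alpha_t$ and $Y_\tau=\sqrt{\alpha_t}\,x_t$ in the reverse SDE. It becomes

$$dY_\tau=m(Y_\tau,\tau)\,d\tau+dW_\tau,\qquad Y_0=0,\qquad m(\sqrt{\alpha_t}\,x,\alpha_t)=\frac{x+s(x,t)}{\sqrt{\alpha_t}}, \tag{2}$$

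and the generated sample is $Y_1$. We identify a model with its drift $m$. We write $Q_m$ for its path law and $q_m$ for the law of $Y_1$. The true score gives a drift $m^*$ with path law $P$. A model is *exact* if $q_m=p$.

All drifts, including $m^*$, are assumed measurable with $\|m(y,\tau)\|\le C(1+\|y\|)$ for some $C$. This holds for $m^*$ whenever $p$ is a Gaussian smoothing of a compactly supported law. By Girsanov's theorem [5, §5.3], equation (2) has a weak solution that is unique in law and Markov. Its density with respect to Wiener measure is

$$\mathcal L_m=\exp\Big(\int_0^1\langle m,dY\rangle-\frac12\int_0^1\|m\|^2d\tau\Big). \tag{3}$$

The same formula holds on subintervals, and for bounded path-dependent drifts.

**Diffusion score matching loss.** We use the likelihood weighting $\lambda_t=\beta_t/2$ of [6], for which the loss does not depend on the schedule:

$$\ell(m)=\int_0^1\frac{\beta_t}{2}\,\mathbb E_{p_t}\|s-\nabla\log p_t\|^2dt=\frac12\int_0^1\mathbb E_P\|m-m^*\|^2d\tau=\mathrm{KL}(P\,\|\,Q_m). \tag{4}$$

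**Ensembles.** Given members $m_1,\dots,m_K$ and weights $w_k\ge0$ that sum to one, the ensemble is $\bar m=\sum_kw_km_k$. This is the same as averaging scores, denoisers or noise predictions. By convexity,

$$\ell(\bar m)\le\bar\ell:=\sum_kw_k\ell(m_k).$$

## 3 Bounds for mixture weight recovery from ensembles

We measure the weight of a mode with a classifier. Fix a measurable set $A\subset\mathbb R^d$, and in this section write

$$\gamma^*=p(A)\in(0,1),\qquad \bar\gamma=\sum_kw_kq_{m_k}(A),\qquad\hat\gamma=q_{\bar m}(A).$$

The existing guarantee combines convexity with (4) and data processing. Writing $\mathrm{kl}$ for the binary relative entropy, it reads

$$\mathrm{kl}(\gamma^*\|\hat\gamma)\le\bar\ell,\qquad\text{and hence}\qquad|\hat\gamma-\gamma^*|\le\sqrt{\bar\ell/2}. \tag{5}$$

This makes no use of what the members generate. The next theorem does.

**Theorem 3.1 (Weights of an ensemble).** *For every ensemble,*

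$$\hat\gamma\ge\gamma^*\exp\Big(-\frac{\bar\ell+\gamma^*-\bar\gamma}{\gamma^*}\Big),\qquad \mathrm{TV}\Big(q_{\bar m},\sum_kw_kq_{m_k}\Big)\le1-e^{-\bar\ell}. \tag{6}$$

*In particular, $|\hat\gamma-\bar\gamma|\le\bar\ell$. If $\bar\gamma=\gamma^*$, then (1) holds with $\ell=\bar\ell$.*

**Proof.** Let $\Gamma=\prod_k\mathcal L_{m_k}^{w_k}$. By (3),

$$\mathcal L_{\bar m}=\Gamma\exp\Big(\frac12\int_0^1\sum_kw_k\|m_k-\bar m\|^2d\tau\Big)\ge\Gamma. \tag{7}$$

Let $E=\{Y_1\in A\}$ and $f_k=\log(\mathcal L_{m^*}/\mathcal L_{m_k})$, so that $\mathbb E_Pf_k=\ell(m_k)$. Since $f_k\ge1-e^{-f_k}$,

$$\mathbb E_P[f_k;E^c]\ge P(E^c)-Q_{m_k}(E^c)=q_{m_k}(A)-\gamma^*.$$

Therefore $f=\sum_kw_kf_k$ satisfies $\mathbb E_P[f;E]\le\bar\ell+\gamma^*-\bar\gamma$. By (7) and Jensen's inequality,

$$\hat\gamma\ge\mathbb E_P[e^{-f};E]\ge\gamma^*\exp(-\mathbb E_P[f;E]/\gamma^*),$$

which gives the first bound. Applying it to $A$ and to $A^c$ gives (1).

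For the second bound, both $\mathcal L_{\bar m}$ and $\sum_kw_k\mathcal L_{m_k}$ are at least $\Gamma$, by (7) and the AM–GM inequality. The total mass of $\Gamma$ is $\mathbb E_Pe^{-f}\ge e^{-\bar\ell}$. ∎

**Remark 1.** Suppose that the members are drawn independently, have loss at most $\ell$, and generate the correct weight in expectation. Each has weight error at most $\sqrt{\ell/2}$ by Pinsker's inequality. With $w_k=1/K$, Theorem 3.1 then gives

$$\mathbb E|\hat\gamma-\gamma^*|\le\ell+\sqrt{\ell/(2K)}.$$

For small losses, a large ensemble thus improves the square-root rate to a linear one.

## 4 Optimality for Gaussian mixture weights

We now take the two-component isotropic family of [3], centered at the origin:

$$p^{(\gamma)}=(1-\gamma)\mathcal N(\mu,I)+\gamma\mathcal N(-\mu,I),\qquad p=p^{(\gamma^*)},\qquad A=\{x:\langle\mu,x\rangle<0\}.$$

Here $|p^{(\gamma)}(A)-\gamma|\le e^{-\|\mu\|^2/2}$. The two meanings of weight therefore agree as the separation grows.

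**Theorem 4.1 (Two exact models attain the bound).** *Fix $\gamma^*\in(0,1)$, $\ell>0$ and $\varepsilon>0$, and let $g=\gamma^*e^{-\ell/\gamma^*}$. If $\|\mu\|$ is large enough in terms of these three numbers, then in every dimension $d\ge2$ there are bounded models $m^+$ and $m^-$ with the following properties.*

1. *Both are exact: $q_{m^+}=q_{m^-}=p^{(\gamma^*)}$.*
2. *Their average $\bar m=(m^++m^-)/2$ satisfies $\ell(\bar m)<\ell(m^+)=\ell(m^-)\le\ell$.*
3. *The average generates the wrong mixture: $\mathrm{TV}(q_{\bar m},p^{(g)})\le\varepsilon$.*

*Proof sketch.* When the two modes separate, both members send only mass $g$ toward $-\mu$. Each then repairs the error. It splits mass $\gamma^*-g$ off the mode at $\mu$ and carries it to $-\mu$ along a detour that the noised data almost never visit. The early error and the split cost at most $\gamma^*\log(\gamma^*/g)=\ell$ together, and the rest of the detour is nearly free.

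The two members take their detours on opposite sides. In the average, each detour pulls with half its original strength. A supermartingale argument shows that half is not enough to carry a sample away. The shared error survives and both repairs fail. The full proof is in Appendix B. ∎

Exchanging the modes gives the upper end of (1), and decreasing $\ell$ gives the points in between. Letting $\gamma^*\to1$ shows that the total variation bound in (6) is also optimal.

**Remark 2.** From $\mathrm{kl}(\gamma^*\|\hat\gamma)\ge\gamma^*\log(\gamma^*/\hat\gamma)-\gamma^*$, the bound (5) already gives $\hat\gamma\ge\gamma^*e^{-\ell/\gamma^*-1}$. By Theorem 4.1, verifying that every member is a perfect sampler raises this worst-case weight by a factor of at most $e$.

**Effect of the loss weighting.** In the construction, all but $o(1)$ of the loss is incurred where $\alpha_t\le1/\|\mu\|$. For the weighting $\lambda_t=1-\alpha_t$ and the squared-cosine schedule used in [3], the ratio $\lambda_t/\beta_t$ is bounded and tends to zero with $\alpha_t$. Under that weighting, the members' losses tend to zero while the ensemble's weight stays near $g$. So no analogue of (1) for that weighting holds uniformly in the separation.

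**Effect of the pooling rule.** One might replace the mean by a median or a trimmed mean. Call $F:(\mathbb R^d)^K\to\mathbb R^d$ a *pooling rule* if it is measurable, has at most linear growth, and satisfies $F(v,\dots,v)=v$. The pooled model is $F(m_1(y,\tau),\dots,m_K(y,\tau))$. For rules that commute with translations and positive scalings, this is the same as pooling the scores.

**Theorem 4.2 (Only copying a member is safe).** *Let $d\ge2$, $\mu\ne0$ and $\gamma^*\in(0,1)$. Let $F$ be a pooling rule that is not of the form $F(v_1,\dots,v_K)=v_k$. Then there are exact models whose pooled model gives $A$ a probability different from $p(A)$. If $F$ is positively homogeneous, this probability can be made arbitrarily close to $0$.*

*Proof sketch.* We let the members perform affine motions that return to the same Gaussian law, and then let them finish identically. Preserving the weight forces the pooled motion to return to the same mean. Translations then force $F$ to be linear. Rotations and dilations force each of its coefficients to be $0$ or $I$. The full proof is in Appendix C. ∎

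### 4.1 Related work

**Mixture weights and score errors.** Score matching at a low noise level is nearly blind to weights [1, 2], and including higher noise levels restores sensitivity [3, 7]. The bound (5) comes from the Girsanov analysis of diffusion samplers [6, 8]. Khelifa et al. [9] study score errors that leave the sampler's marginals unchanged. The errors in Theorem 4.1 do change the intermediate marginals, and cancel only by the end. Our construction uses the known fact that modes at different distances separate at different noise levels [10, 11].

**Ensembles of diffusion models.** The closest work is that of Razafindralambo et al. [4]. They prove that ensembling lowers the expected loss, and find that it does not consistently improve sample quality. To our knowledge, (5) was the best available guarantee for an ensemble's weights. Identity (7) is classical in the theory of Hellinger processes [12, Ch. IV], and similar correction factors underlie Feynman–Kac correctors for composed scores [13]. Our contribution is the resulting bound on weights and its exact optimality.

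**Pooled forecasts and restricted denoisers.** Averages of distinct calibrated forecasts are miscalibrated [14], and some natural axioms for pooling opinions admit only dictatorships [15]. Theorems 5.1 and 4.2 are analogues of these facts for samplers. Optimal denoisers with restricted inputs are studied in [16]. Such denoisers are known to miss global structure [17]. In the next section each restricted model is almost exact, and the failure comes from averaging them.

## 5 Mode loss in trained ensembles

The members in Theorem 4.1 are designed by hand. We now show that the exponential loss also occurs for minimizers of the DSM loss.

Split $\mathbb R^d$ into $K\ge2$ orthogonal subspaces with projections $\Pi_k$. Suppose that $\mu_k=\Pi_k\mu$ satisfies $\|\mu_k\|^2=R$ for every $k$. For example, take $\mu=(1,\dots,1)$ and $K$ equal blocks of coordinates. Member $k$ predicts the whole drift, but reads only $\Pi_ky$.

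Under $P$ we can write $Y_\tau=\chi\tau\mu+B_\tau$, where $B$ is a Brownian motion and $\chi$ is an independent sign with $\mathbb P(\chi=-1)=\gamma^*$. Then $m^*=\mu\,\mathbb E[\chi\mid Y_\tau]$. The best drift that reads only $\Pi_ky$ is the conditional expectation

$$m_k(y,\tau)=\mu\tanh(h+\langle\mu_k,y\rangle),\qquad h=\tfrac12\log\frac{1-\gamma^*}{\gamma^*}.$$

It is optimal at each noise level, and hence for every weighting and schedule.

**Theorem 5.1 (Trained members).** *Let $0<\gamma^*<1/2$, let $H$ be the binary entropy, and let $\bar m=\frac1K\sum_km_k$. Each member satisfies*

$$\mathrm{TV}(q_{m_k},p)\le\sqrt{K/R},\qquad\ell(m_k)\le(K-1)H(\gamma^*).$$

*There is an absolute constant $c>0$ such that*

$$\Big(\frac{\gamma^*}{e}\Big)^K\le\liminf_{R\to\infty}q_{\bar m}(A)\le\limsup_{R\to\infty}\mathrm{TV}\big(q_{\bar m},\mathcal N(\mu,I)\big)\le2\big(4\gamma^*(1-\gamma^*)\big)^{cK}.$$

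*Proof sketch.* The members' log-odds share one drift but receive independent noise. Each starts with the prior bias $h$. Averaging reduces the noise and keeps the bias, so the common drift stays positive except with exponentially small probability. The lower bound follows from Theorem 3.1. The full proof is in Appendix D. ∎

For $\gamma^*\le1/3$, the two exponents agree up to an absolute constant. The ensemble behaves much like a majority vote among $K$ independent draws from the target.

## 6 Conclusion

For ensembles of models with correct weights, the square-root relation between DSM loss and weight error improves to (1), and no further. A mode is protected when its weight is large compared with the members' loss. A lighter mode can almost disappear, even though every member samples it perfectly and averaging lowers the loss. Choosing one member at random for each sample avoids this failure.

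**Limitations.** The results concern the continuous-time reverse SDE started from pure noise. They do not cover discretization or the probability flow ODE. Optimality is proved in the limit of large separation. Theorem 4.2 does not bound the members' losses, and it excludes rules that use the state or the history of the sampler. Theorem 5.1 concerns population minimizers in a simple class. We have not measured the effect in neural networks.

## Appendix A. Notation and auxiliary lemmas

Throughout, $B$ is a standard Brownian motion started at $0$, and $\varphi_\tau$ is the density of $\mathcal N(0,\tau I)$. We use the bound

$$\mathrm{TV}\big(\mathcal N(x,\sigma^2I),\mathcal N(x',\sigma^2I)\big)\le\frac{\|x-x'\|}{\sigma\sqrt{2\pi}}. \tag{8}$$

Take finitely many continuous, piecewise linear curves $z_j:[0,1]\to\mathbb R^d$ with $z_j(0)=0$, and weights $\pi_j>0$ that sum to one. Their *moving-mixture model* is the bounded drift

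$$m(y,\tau)=\sum_jr_j(y,\tau)\dot z_j(\tau),\qquad r_j(y,\tau)=\frac{\pi_j\varphi_\tau(y-z_j(\tau))}{\sum_i\pi_i\varphi_\tau(y-z_i(\tau))}.$$

The true drift of $p^{(\gamma)}$ has this form, with curves $\pm\tau\mu$.

**Lemma A.1.** *Let $J$ have law $\pi$ and be independent of $B$.*

*(a) The moving-mixture model has the same one-time marginals as $z_J+B$.*

*(b) If all the curves are linear on $[0,s]$, the two processes have the same path law on $[0,s]$.*

*(c) Let $u=z_j(\tau)-z_i(\tau)$. For any random vector $D$,*

$$\mathbb E\big[r_j(z_i(\tau)+B_\tau+D,\tau);\ \|D\|\le\|u\|/8\big]\le\sqrt{\pi_j/\pi_i}\;e^{-\|u\|^2/(16\tau)}.$$

*Proof.* (a) We use Gyöngy's theorem [18] in the following form. If $dX=b_\tau d\tau+dB$ with $X_0=0$ and $b$ bounded and adapted, then (2) with drift $\mathbb E[b_\tau\mid X_\tau=y]$ has a weak solution with the same one-time marginals as $X$. Apply it with $b=\dot z_J$, and use uniqueness in law.

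(b) If $z_j(\tau)=\tau v_j$, the law of $z_J+B$ on $[0,s]$ has density

$$\sum_j\pi_j\exp\big(\langle v_j,Y_s\rangle-s\|v_j\|^2/2\big)$$

with respect to Wiener measure. By Itô's formula, this equals (3) on $[0,s]$.

(c) We have $r_j\le\min(1,r_j/r_i)\le\sqrt{r_j/r_i}$. On the stated event,

$$\log\frac{r_j}{r_i}\le\log\frac{\pi_j}{\pi_i}+\frac{\langle B_\tau,u\rangle}{\tau}-\frac{3\|u\|^2}{8\tau}.$$

Now use $\mathbb E\,e^{\langle B_\tau,u\rangle/(2\tau)}=e^{\|u\|^2/(8\tau)}$. ∎

**Lemma A.2.** *(a) Let $Q$ and $Q'$ be the path laws of (2) on a subinterval, with bounded drifts $m$ and $m'$ and a common initial law. For every $\delta>0$,*

$$\mathrm{TV}(Q,Q')\le Q\Big(\int\|m-m'\|^2d\tau>\delta\Big)+\frac{\sqrt\delta}{2}.$$

*(b) Let $s\le1/2$, and suppose that $(B_s,D)$ is independent of $B_1-B_s$. Then the law of $B_1+D$ is within total variation $\mathbb E\|D\|$ of $\mathcal N(0,I)$.*

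*Proof.* (a) Let $Q''$ use the drift $m'$ until the running integral of $\|m-m'\|^2$ exceeds $\delta$, and the drift $m$ afterwards. Then $\mathrm{KL}(Q\|Q'')\le\delta/2$. The densities of $Q''$ and $Q'$ agree on $E_0=\{\int\|m-m'\|^2d\tau\le\delta\}$. By Pinsker's inequality, every event $E$ satisfies

$$Q(E)\le Q(E_0^c)+Q''(E\cap E_0)+\sqrt\delta/2\le Q(E_0^c)+Q'(E)+\sqrt\delta/2.$$

(b) Condition on $(B_s,D)$ and apply (8) with $\sigma^2=1-s$. ∎

## Appendix B. Proof of Theorem 4.1

Choose coordinates so that $\mu=n^4e_1$, with $n\ge2$ real. All limits are as $n\to\infty$ with $\gamma^*$ and $\ell$ fixed, and they are uniform in $d$.

We construct exact members with loss at most $\ell+o(1)$ and with $\mathrm{TV}(q_{\bar m},p^{(g)})=o(1)$. Applying the construction with a slightly smaller $\ell$ then proves the theorem.

**Construction.** Set

$$\theta=n^3,\qquad\tau_0=n^{-7},\qquad\tau_1=n^{-4}.$$

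Let $m^\pm$ be the moving-mixture model with weights $(\pi_0,\pi_1,\pi_2)=(1-\gamma^*,\,g,\,\gamma^*-g)$ and the following curves. The first two are $z_0=\tau\mu$ and $z_1=-\tau\mu$. The third interpolates linearly between

$$z_2^\pm(0)=0,\qquad z_2^\pm(\tau_1)=\tau_1\mu\pm\frac{e_2}{n},\qquad z_2^\pm(2\tau_1)=-2\tau_1\mu\pm\frac{e_2}{n},\qquad z_2^\pm(1)=-\mu.$$

Its velocity is $\mu\pm\theta e_2$ on the first piece and $-3\mu$ on the second. On the third piece, it is within $2/n$ of $-\mu$.

Both members are exact by Lemma A.1(a). The reflection $y_2\mapsto-y_2$ exchanges them and preserves $p$, so their losses are equal. For $0<\tau<\tau_1$, their second components have opposite signs everywhere. Strict convexity therefore gives $\ell(\bar m)<\ell(m^\pm)$.

Call two curves *far* at time $\tau$ if their squared distance is at least $n\tau$. From the definitions, the following pairs are far.

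| Pair | Time interval |
|---|---|
| $z_0,\ z_1$ | $[\tau_0,1]$ |
| $z_1,\ z_2^\pm$ | $[\tau_0,2\tau_1]$ |
| $z_0,\ z_2^\pm$ | $[\tau_1,1]$ |

All velocities have norm at most $3n^4$, and Jensen's inequality gives

$$\|m^\pm-\dot z_i\|^2\le\sum_jr_j^\pm\|\dot z_j-\dot z_i\|^2.$$

At the point $z_i+B_\tau$, Lemma A.1(c) shows that each far curve contributes $O(n^8e^{-n/16})$ to the expectation of this sum. For $i=1$ and $\tau>2\tau_1$, the third curve contributes at most $4/n^2$. Hence

$$\int_{\tau_0}^1\mathbb E\|m^\pm(-\tau\mu+B_\tau,\tau)+\mu\|^2d\tau\to0,\qquad\int_{\tau_1}^1\mathbb E\|m^\pm(\tau\mu+B_\tau,\tau)-\mu\|^2d\tau\to0. \tag{9}$$

The same argument gives (9) for $m^*$.

**Step 1: the members' loss.** On $[0,\tau_1]$, Lemma A.1(b) shows that $P$ and $Q_{m^\pm}$ are mixtures of the same three drifted Brownian motions. Their weights are $(1-\gamma^*,\gamma^*,0)$ and $(1-\gamma^*,g,\gamma^*-g)$. By data processing, the loss on this interval is at most

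$$\gamma^*\log(\gamma^*/g)=\ell.$$

The loss on $[\tau_1,1]$ is $o(1)$, by (9) for $m^\pm$ and for $m^*$.

**Step 2: the ensemble up to time $\tau_0$.** Let $P^g$ be the path law of the true drift of $p^{(g)}$. On $[0,\tau_0]$, it is obtained from $Q_{m^\pm}$ by changing the third velocity from $\mu\pm\theta e_2$ to $\mu$. By joint convexity of relative entropy, on this interval

$$\mathrm{KL}(P^g\|Q_{m^\pm})\le\theta^2\tau_0/2=1/(2n).$$

As in (4), the left side is a convex function of the drift. The same bound therefore holds for $Q_{\bar m}$.

Thus the ensemble's law at time $\tau_0$ is within total variation $o(1)$ of

$$(1-g)\mathcal N(\tau_0\mu,\tau_0I)+g\,\mathcal N(-\tau_0\mu,\tau_0I).$$

By the Markov property, it remains to start the ensemble from each of these two Gaussians. From the second, the first limit in (9) and Lemma A.2(a) show that the output is within $o(1)$ of $\mathcal N(-\mu,I)$. We now show that, from the first, the output is within $o(1)$ of $\mathcal N(\mu,I)$.

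**Step 3: a half-strength detour is rarely taken.** Put $\kappa=\log(\pi_2/\pi_0)$ and

$$Z_\pm=\kappa\pm\theta y_2-\theta^2\tau/2,\qquad\rho_\pm=\frac{e^{Z_\pm}}{1+e^{Z_\pm}}.$$

For $\tau<\tau_1$ we have $r_2^\pm/r_0^\pm=e^{Z_\pm}$. Hence

$$m^\pm=-r_1^\pm\mu+(1-r_1^\pm)(\mu\pm\theta\rho_\pm e_2). \tag{10}$$

Define a reference drift on $[\tau_0,1]$ by

$$\tilde m=\mu+\frac\theta2(\rho_+-\rho_-)\,\mathbf 1_{\{\tau<\tau_1\}}\,e_2.$$

Its solution, started from $\mathcal N(\tau_0\mu,\tau_0I)$, can be written as

$$Y_\tau=\tau\mu+B_\tau+D_\tau e_2,\qquad D_\tau=\frac\theta2\int_{\tau_0}^{\tau\wedge\tau_1}(\rho_+-\rho_-)\,ds.$$

Let $S_\pm=\log(1+e^{Z_\pm})$ along this process. On $[\tau_0,\tau_1]$,

$$dZ_\pm=\frac{\theta^2}2(\rho_\pm-\rho_\mp-1)\,d\tau\pm\theta\,dB^{(2)}.$$

The Itô correction for $S_\pm$ is $\frac{\theta^2}2\rho_\pm(1-\rho_\pm)\,d\tau$, so

$$dS_\pm=-\frac{\theta^2}2\rho_+\rho_-\,d\tau\pm\theta\rho_\pm\,dB^{(2)}.$$

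Since $S_\pm>0$, the martingale $N_\pm=\pm\theta\int_{\tau_0}^{\cdot}\rho_\pm\,dB^{(2)}$ stays above $-S_\pm(\tau_0)$. Conditionally on the past at time $\tau_0$, it is a time-changed Brownian motion. By the reflection principle, a Brownian motion stays above $-x$ up to time $v$ with probability at most $x/\sqrt v$. Also $\mathbb ES_\pm(\tau_0)\le\mathbb Ee^{Z_\pm(\tau_0)}=e^\kappa$. Therefore

$$\mathbb P\Big(\theta^2\int_{\tau_0}^{\tau_1}\rho_\pm^2\,d\tau>\frac{n^2}{16}\Big)\le\frac{4e^\kappa}{n}.$$

Outside these two events, the Cauchy–Schwarz inequality gives

$$|D_{\tau_1}|\le\frac\theta2\max_\pm\int_{\tau_0}^{\tau_1}\rho_\pm\,d\tau\le\frac{\sqrt{\tau_1}}2\cdot\frac n4=\frac1{8n}. \tag{11}$$

**Step 4: the ensemble follows the reference process.** On $[\tau_0,\tau_1]$, equation (10) gives $\|\bar m-\tilde m\|\le3n^4\max_\pm r_1^\pm$. On this interval we always have $|D_\tau|\le\theta\tau/2\le\|z_1-z_0\|/8$. Lemma A.1(c) therefore gives

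$$\mathbb E\|\bar m-\tilde m\|^2=O(n^8e^{-n/16}).$$

On $[\tau_1,1]$, the curves $z_1$ and $z_2^\pm$ are far from $z_0$ and at distance at least $1/n$ from it. Lemma A.1(c) gives the same estimate for the expectation restricted to the event (11). That event has probability $1-o(1)$.

Thus $\int_{\tau_0}^1\|\bar m-\tilde m\|^2d\tau\to0$ in probability under the reference law. By Lemma A.2(a), the two path laws are within total variation $o(1)$.

Finally, the reference output is $\mu+B_1+D_{\tau_1}e_2$, and $|D_{\tau_1}|\le\theta\tau_1/2=1/(2n)$ always. By Lemma A.2(b), its law is within $o(1)$ of $\mathcal N(\mu,I)$. Together with Step 2, this gives $\mathrm{TV}(q_{\bar m},p^{(g)})=o(1)$. ∎

## Appendix C. Proof of Theorem 4.2

Take $\mu=\|\mu\|e_1$. A *test* is a choice of member drifts on $[0,1/2]$ with two properties:

- Each member has law $\mathcal N(0,I/2)$ at time $1/2$.
- The pooled process has a Gaussian law $\mathcal N(b,\Sigma)$ at that time.

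**A test with $b\ne0$ produces a wrong weight.** On $[1/2,3/4]$, give every member the drift $4\Omega y$, with $\Omega$ antisymmetric. On $[3/4,1]$, give every member the moving-mixture drift with curves $\pm(4\tau-3)_+\mu$ and weights $1-\gamma^*$ and $\gamma^*$. Each member has law $\mathcal N(0,3I/4)$ at time $3/4$, so it is exact by Lemma A.1(a).

Since $F(v,\dots,v)=v$, the pooled process uses these same drifts after time $1/2$. As $d\ge2$, we can choose $\Omega$ so that $e^\Omega b=\pm\|b\|e_1$, with either sign. The first pooled coordinate at time $3/4$ is then Gaussian, with mean $\pm\|b\|$ and variance $b^\top\Sigma b/\|b\|^2+1/4$.

After that time, this coordinate solves a scalar SDE with a bounded Lipschitz drift. Its probability of ending below zero is a nonincreasing function of its starting point, with limits $1$ and $0$. A Gaussian average of such a function is strictly decreasing in the mean. The two signs therefore give different weights, and at least one is wrong. If $\|b\|\to\infty$ with $\Sigma$ fixed, the weight for the positive sign tends to $0$.

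**If every test has $b=0$, then $F$ copies a member.** We use three families of tests. Each divides $[0,1/2]$ into equal subintervals.

*Translations.* Let $v,v'\in(\mathbb R^d)^K$. Give the members the constant drifts $v$, $v'$ and $-v-v'$ in succession. Then

$$6b=F(v)+F(v')+F(-v-v').$$

If this always vanishes, then $F$ is odd and additive, because $F(0)=0$. A measurable additive map is linear. So $F(v)=\sum_kA_kv_k$ for matrices with $\sum_kA_k=I$.

*Rotations.* Let $x\in\mathbb R^d$ and $T\in SO(d)$. First member $k$ alone translates by $x$. Next all members rotate by $T$. Last, member $k$ alone translates by $-Tx$. Idle members use zero drift. This test has $b=(TA_k-A_kT)x$. So $A_k$ commutes with every rotation.

*Dilations.* All members except $k$ use zero drift. On four subintervals of length $1/8$, member $k$ uses the drifts

$$8x,\qquad 8ay,\qquad-8e^ax,\qquad 8a'y.$$

Its final mean is zero and its final covariance is a multiple of $I$. That multiple is continuous in $a'$ and ranges over $(0,\infty)$, so we can choose $a'$, independently of $x$, to make it $1/2$. This test has

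$$b=e^{a'A_k}(e^{aA_k}-e^aI)A_kx.$$

If it vanishes for all $a$ and $x$, then $(e^{aA_k}-e^aI)A_k=0$ for all $a$. Differentiating at $a=0$ gives $A_k^2=A_k$.

The range of $A_k$ is invariant under rotations, so it is $\{0\}$ or $\mathbb R^d$. Since $A_k$ is idempotent, it equals $0$ or $I$. Since $\sum_kA_k=I$, exactly one of them equals $I$. This is the excluded case, so one of the three families contains a test with $b\ne0$.

If $F$ is positively homogeneous, scaling $(v,v')$ or $x$ in that test scales $b$ and leaves $\Sigma$ unchanged. This proves the last claim. ∎

## Appendix D. Proof of Theorem 5.1

**The members.** Let $\mathrm{mmse}(s)$ and $\mathcal I(s)$ be the minimum mean squared error and the mutual information for $\chi$ observed through $\sqrt s\,\chi+\xi$, with $\xi$ standard normal. The I-MMSE identity [19] states that $\mathcal I(s)=\frac12\int_0^s\mathrm{mmse}$.

Let $M_\tau=\mathbb E[\chi\mid\Pi_kY_\tau]$. By orthogonality of conditional expectations,

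$$\ell(m_k)=\frac{KR}2\int_0^1\big[\mathrm{mmse}(R\tau)-\mathrm{mmse}(KR\tau)\big]d\tau=K\mathcal I(R)-\mathcal I(KR)\le(K-1)H(\gamma^*).$$

Under $m_k$, the process $\Pi_kY$ follows the true drift of the projected mixture. By Lemma A.1(b), it can be realized as $\chi\tau\mu_k+\Pi_kB_\tau$. The remaining output coordinates equal $(\mu-\mu_k)\int_0^1M_\tau\,d\tau$ plus independent standard Gaussian noise. Replacing the integral by $\chi$ gives an exact sample from $p$.

We have $\mathbb E|M_\tau-\chi|=\mathbb E(1-\chi M_\tau)=\mathrm{mmse}(R\tau)$. So (8) gives

$$\mathrm{TV}(q_{m_k},p)\le\frac{\sqrt{KR}}{\sqrt{2\pi}}\cdot\frac{2\mathcal I(R)}R\le\sqrt{K/R}.$$

In particular, $q_{m_k}(A)$ and $p(A)$ both tend to $\gamma^*$. Theorem 3.1 and the inequality $H(\gamma^*)\le\gamma^*\log(e/\gamma^*)$ now give the lower bound $(\gamma^*/e)^K$. The middle inequality holds because $\mathcal N(\mu,I)(A)\to0$.

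**A barrier for the ensemble.** In the time variable $u=R\tau$, the quantities $Z_k=h+\langle\mu_k,Y\rangle$ satisfy

$$Z_k(u)=h+X(u)+W_k(u),\qquad X(u)=\int_0^u\bar M,\qquad\bar M=\frac1K\sum_k\tanh Z_k,$$

where the $W_k$ are independent standard Brownian motions. This system does not depend on $R$, so we run it for all $u\ge0$. Set

$$b=\frac{\min(h,1)}{100},\qquad z_u=h+bu,$$

$$G(u)=\frac1K\sum_k\tanh(z_u+W_k(u)),\qquad\Psi=\int_0^\infty(2b-G(u))_+\frac{du}u.$$

On the event $\{\Psi<b\}$, we claim that $X(u)>bu$ for all $u>0$. This holds for small $u$, since $\bar M(0)=\tanh h>b$. At a first time $u_0$ of equality, we would have $\bar M\ge G$ on $[0,u_0]$. Then $X(u_0)\ge2bu_0-u_0\Psi>bu_0$, a contradiction.

**The probability that the barrier fails.** Since $\operatorname{sech}^2x\ge e^{-x^2}$,

$$\frac d{dz}\mathbb E\tanh(z+\sqrt u\,\xi)\ge\frac{e^{-z^2/(1+2u)}}{\sqrt{1+2u}}.$$

Integrating from $0$ to $z_u$ gives

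$$\mathbb EG(u)\ge g_u:=\frac12\min\Big(1,\frac{z_u}{\sqrt{1+2u}}\Big)\ge5b.$$

The last inequality uses $z_u\ge b(100+u)\ge10b\sqrt{1+2u}$.

Let $\mathcal U=\{u:z_u\ge10\sqrt{1+2u}\}$. Put $v_u=16u/z_u^2$ on $\mathcal U$, and $v_u=\min(1,u)$ elsewhere. We claim that

$$\mathbb P(G(u)\le g_u-x)\le e^{-Kx^2/(2v_u)}\qquad(x>0). \tag{12}$$

Each summand of $G(u)$ lies in $[-1,1]$ and is a $\sqrt u$-Lipschitz function of a standard normal variable. Off $\mathcal U$, (12) therefore follows from Hoeffding's inequality and Gaussian concentration.

On $\mathcal U$, use the elementary bound

$$\tanh(z_u+\sqrt u\,\xi)\ge\tanh(z_u/2)-4\sqrt u\,|\xi|/z_u.$$

The right side has mean at least $\tanh5-0.4>g_u$, and Lipschitz constant $\sqrt{v_u}$. Gaussian concentration again gives (12).

Next we show that, for an absolute constant $C$,

$$V:=\int_0^\infty\frac{v_u}{g_u}\frac{du}u\le\frac Ch. \tag{13}$$

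We use $b\max(h,1)=h/100$, and the bound $g_u\ge z_u/(20\sqrt{1+2u})$ off $\mathcal U$.

- The set $\mathcal U$ contributes at most $32\int_{\{z_u\ge10\}}z_u^{-2}\,du=32/(b\max(h,10))$.
- The points $u\le1$ outside $\mathcal U$ contribute at most $20\sqrt3/h$.
- The remaining points satisfy $u\ge u_1:=\max(1,h^2/300)$. They contribute at most $(20\sqrt3/b)\int_{u_1}^\infty u^{-3/2}\,du=40\sqrt3/(b\sqrt{u_1})$.

Each term is $O(1/h)$, which proves (13).

Let $U_u=K(g_u-G(u))_+^2/(4v_u)$. By (12), $\mathbb P(U_u>x)\le e^{-2x}$, so $\mathbb Ee^{U_u}\le2$. Since $2b\le g_u/2$ and $x-g_u/2\le x^2/(2g_u)$,

$$(2b-G(u))_+\le\frac{(g_u-G(u))_+^2}{2g_u}=\frac{2v_u}{Kg_u}U_u.$$

Apply Jensen's inequality to the probability measure $v_u\,du/(Vg_uu)$. This gives $\mathbb Ee^{K\Psi/(2V)}\le2$. Hence, for an absolute $c>0$,

$$\mathbb P(\Psi\ge b)\le2e^{-Kb/(2V)}\le2e^{-2cKh\min(h,1)}\le2\big(4\gamma^*(1-\gamma^*)\big)^{cK}. \tag{14}$$

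The last step uses $\log\cosh h\le h\min(h,1)$ and $\operatorname{sech}^2h=4\gamma^*(1-\gamma^*)$.

**The generated law.** Let $m'$ equal $\bar m$ up to time $\tau=R^{-3/4}$, and equal $\mu$ afterwards. On $\{\Psi<b\}$ we have $G\le\bar M\le1$. Along the ensemble's path, it follows that

$$\int_0^1\|\bar m-m'\|^2d\tau\le K\int_{R^{1/4}}^\infty(1-G(u))^2du.$$

Since $W_k(u)/u\to0$, the integrand decays exponentially, and the right side tends to zero almost surely. By Lemma A.2(a),

$$\limsup_{R\to\infty}\mathrm{TV}(q_{\bar m},q_{m'})\le\mathbb P(\Psi\ge b).$$

Under $m'$, the output is $\mu+B_1+D$, where $D$ is determined by time $R^{-3/4}$ and $\|D\|\le2\sqrt K\,R^{-1/4}$. Lemma A.2(b) gives $\mathrm{TV}(q_{m'},\mathcal N(\mu,I))\to0$. Together with (14), this proves the upper bound. ∎
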